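\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{On the Optimal Upload--Download Tradeoff for Secure and Private Matrix Multiplication with Linear Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a user who asks $N$ servers to multiply a confidential matrix $A$ by one of $M$ public matrices $B_1,\dots,B_M$. Any $X<N$ colluding servers must learn nothing about $A$ or about which matrix was chosen. We show that the lower convex hull of the (upload, download) pairs
$(U,D)=\frac{N}{N-X}\left(\frac{M}{M-k+1},\frac{M}{k}\right)$, $k=1,\dots,M$,
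is achievable over every field with at least $N$ elements. For $X=1$ and $M\ge2$, this strictly lowers the download cost of the schemes of Chang and Tandon and of Jia and Jafar at every upload cost above the minimum. For $X\geq2$, the gain over the Jia--Jafar scheme persists as $M\to\infty$. The scheme hides the desired index inside the secret shares of $A$ and uses no private information retrieval step. We also prove a matching converse for zero-error schemes in which the user decodes by a linear map whose entropy is negligible compared to the size of $A$. The encoding and the server computations may be arbitrary.
\end{abstract}

\section{Introduction}
A user who outsources a large matrix product saves computation but pays in communication. The price grows when the servers are not trusted, since the data must then be masked. Secure distributed matrix multiplication studies this price when the matrices are confidential \cite{CT18,GASP}. Private information retrieval (PIR) studies it when the identity of a requested item is confidential \cite{SJ,BU}.

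Both concerns arise when a confidential matrix $A$ is to be multiplied by a privately chosen member $B_\theta$ of a public library of $M$ matrices. Kim and Lee \cite{KL} gave a scheme for this task. Chang and Tandon \cite{CT19} asked for the best tradeoff between the upload cost $U$ and the download cost $D$. For $N$ non-colluding servers, they achieved the lower convex hull of
\begin{align}
\left(\frac{N}{K-1},\ \frac{K}{K-1}\sum_{i=0}^{M-1}\Big(\frac KN\Big)^{i}\right),\qquad K=2,\dots,N,\label{eq:CT}
\end{align}
by combining secret sharing with the coded PIR scheme of \cite{BU}. They left the converse open. Jia and Jafar \cite[Sec.~5]{JJ} later used cross-subspace alignment \cite{JSJ} for the retrieval step. With a public library, and with security and privacy against $X$ colluding servers, their scheme achieves
\begin{align}
\left(\frac{N}{K_c},\ \frac{N}{N-K_c-2X+1}\right),\qquad K_c=1,\dots,N-2X.\label{eq:JJ}
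\end{align}
Subsequent works treat stragglers and more general matrix partitions \cite{ASK,ZL}, coded libraries \cite{LH}, and libraries correlated with $A$ \cite{AN}. To our knowledge, \eqref{eq:CT} and \eqref{eq:JJ} together give the best known tradeoff for the problem of \cite{CT19}.

The schemes behind \eqref{eq:CT} and \eqref{eq:JJ} have a common form. The shares of $A$ act as a fixed coded database, from which one product is then retrieved privately. However, the user creates this database itself, so it can also choose secretly where the data sit inside it. Our scheme is based on this freedom.

\textit{Main Contributions:} We achieve the lower convex hull of $M$ points that satisfy
\begin{align}
\frac NU+\frac ND=(N-X)\Big(1+\frac1M\Big).\label{eq:hyp}
\end{align}
For comparison, the points \eqref{eq:JJ} satisfy $N/U+N/D=N-2X+1$. Every pair in \eqref{eq:CT} with $K<N$, and every pair in \eqref{eq:JJ}, is strictly improved in both costs. We then show that the new tradeoff is optimal among zero-error schemes with linear decoding, provided that the decoding map has negligible entropy. The same bound holds for arbitrary decoders if the answers have fixed lengths, are linear in the library, and the inner dimension of the product is large.

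Several ingredients are borrowed. The scheme uses ramp secret sharing \cite{BM}, as in \cite{CT18}. It indexes shares and answers by subsets of consecutive sizes, a pattern that comes from coded caching \cite{MN}. This pattern is a decomposition of a graph into induced matchings; see \cite{FHS} for the extremal theory and \cite{STD} for the link to caching. In the converse, we condition on $X$ servers and average over them, as in \cite{JSJ}. The recursion on subspaces is modeled on the converses for linear regenerating codes in \cite{PK,Du}. We also use conditional resampling in the style of \cite{ZY}, a technique that Tian \cite{Tian} recently applied to nonlinear regenerating codes.

\section{Problem Formulation}\label{sec:model}
Let $\F$ be a field with $q$ elements, and write $[n]=\{1,\dots,n\}$. Entropies are in $q$-ary units, and all random variables take finitely many values. The user holds a uniformly distributed matrix $A\in\F^{d_1\times d_2}$ and an index $\theta\in[M]$. Each of $N$ honest but curious servers holds the library $B=(B_1,\dots,B_M)$, where $B_m\in\F^{d_2\times d_3}$. The library is uniformly distributed and independent of everything the user holds or generates.

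From $A$, $\theta$ and private randomness, the user forms a message $S_n$ for each server $n$. The message includes both the encoded matrix and the query, if there is one. Server $n$ replies with
\begin{align*}
Z_n(B)=\varphi_n(S_n,B)\in\F^{\ell_n},
\end{align*}
where $\varphi_n$ is an arbitrary function and the length $\ell_n$ may depend on $S_n$. Fix an integer $X$ with $1\le X<N$; the setting of \cite{CT19} is $X=1$. For a set $\cX$ of servers, let $S_\cX=(S_n)_{n\in\cX}$. A scheme must meet three constraints.

\noindent\textbf{Security Constraint:} For every $\theta$ and every $\cX\subset[N]$ of size $X$,
\begin{align}
I(A;S_\cX)=0.\label{eq:sec}
\end{align}

\noindent\textbf{Privacy Constraint:} For every $\cX\subset[N]$ of size $X$, the distribution of $S_\cX$ does not depend on $\theta$.

\noindent\textbf{Decodability Constraint:} For every library, the user recovers $AB_\theta$ from the answers without error.

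The library is independent of the user's variables, and the answers are functions of the messages and the library. Hence adding the library and the answers to the view of $\cX$, as in \cite{CT19}, does not change the first two constraints. The normalized costs are
\begin{align}
U=\frac{\sum_{n=1}^NH(S_n)}{d_1d_2},\qquad D=\frac{\sum_{n=1}^N\mathbb{E}[\ell_n]}{d_1d_3}.
\end{align}
By privacy, they do not depend on $\theta$. The definitions in \cite{CT19} divide by $H(AB_\theta)$, but the values \eqref{eq:CT} and \eqref{eq:JJ} are obtained by counting symbols per entry of $A$ and per entry of $AB_\theta$, as we do here. We also charge for the queries. This makes no difference in the limit of large matrices when the query size is fixed.

A scheme has \emph{linear decoding} if, together with the messages, the user generates linear maps $\Lambda_n:\F^{\ell_n}\to\F^{d_1\times d_3}$ such that, with probability one,
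\begin{align}
AB_\theta=\sum_{n=1}^N\Lambda_nZ_n(B)\qquad\text{for every library }B.\label{eq:dec}
\end{align}
This is analogous to linear reconstruction in homomorphic secret sharing \cite{FIKW}. The tuple $\Lambda=(\Lambda_1,\dots,\Lambda_N)$, which also specifies the lengths $\ell_n$, may depend on $\theta$, on the user's randomness and even on $A$. We measure its size by
\begin{align}
\kappa=\max_{\theta}\frac{H(\Lambda)}{d_1d_2}.
\end{align}
A pair $(U,D)$ is \emph{linearly achievable} if there is a sequence of schemes with linear decoding whose costs are at most $U$ and $D$ in the limit, and for which $\kappa\to0$. The dimensions and the field may vary along the sequence. The schemes behind \eqref{eq:CT} and \eqref{eq:JJ} are of this kind, since their decoding coefficients have a description whose size does not grow with the matrices.

In a natural class of schemes, linear decoding is no restriction at all.

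\begin{proposition}\label{pro:auto}
Suppose that the lengths $\ell_n$ are fixed and that each $Z_n(B)$ is linear in $B$ for every value of $S_n$. Let the decoder be arbitrary, with access to all of the user's variables. Then the scheme admits linear decoding with $\kappa\le Dd_1d_3^2/d_2$. If the answers have the form $Z_n(B)=\sum_mG_{n,m}B_m$, with matrices $G_{n,m}$ determined by $S_n$, then it admits linear decoding with $\kappa\le Dd_1/d_2$.
\end{proposition}

\noindent\textbf{Proof:} Fix the user's variables. A library that produces all-zero answers cannot be told apart from the zero library, so it has $AB_\theta=0$. Thus the linear map $B\mapsto AB_\theta$ factors through the linear map $B\mapsto(Z_n(B))_n$, which gives \eqref{eq:dec}. The map $\Lambda$ has $(d_1d_3)(Dd_1d_3)$ entries, and the first bound follows.

In the second case, let $G$ be the block matrix $(G_{n,m})$, which has $Dd_1$ rows. The same argument, applied to libraries whose matrices vanish outside the first column, shows that the rows of $[0\cdots0\ A\ 0\cdots0]$, with $A$ in position $\theta$, lie in the row space of $G$. Hence $\Lambda$ can be taken to be left multiplication by a $d_1\times Dd_1$ matrix. \hfill$\blacksquare$

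\section{Main Results and Discussion}
Throughout, let $c=N/(N-X)$.

\begin{theorem}\label{thm:ach}
Let $1\le X<N$, $M\ge1$ and $q\ge N$. The lower convex hull of
\begin{align}
(U_k,D_k)=\left(\frac{N}{N-X}\cdot\frac{M}{M-k+1},\ \frac{N}{N-X}\cdot\frac Mk\right),\qquad k=1,\dots,M,\label{eq:points}
\end{align}
is linearly achievable. The $k$th point is attained exactly, with $\kappa=0$, for all $d_2,d_3$ and all $d_1$ divisible by $(N-X)\binom{M-1}{k-1}$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $1\le X<N$ and $M\ge1$. Over any finite field and for any dimensions, every scheme with linear decoding satisfies
\begin{align}
\binom{a+1}2U+\binom{b+1}2D\ \ge\ \frac{N}{N-X}\left[\binom{M+1}2-2M^3N^{M+1}\kappa\right]\label{eq:conv}
\end{align}
for all integers $a,b\ge0$ with $a+b=M$. Consequently, a pair is linearly achievable if and only if it lies on or above the lower convex hull of \eqref{eq:points}, extended horizontally for $U\geq cM$.
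\end{theorem}

The next corollary compares Theorem~\ref{thm:ach} with the earlier schemes.

\begin{corollary}\label{cor:comp}
Let $q\ge N$. For every $0<p<1$, the pair
\begin{align}
\left(c\,\frac{1-(1-p)^M}{p},\ c\,\frac{1-p^M}{1-p}\right)\label{eq:mix}
\end{align}
is linearly achievable. Each pair in \eqref{eq:CT} with $K<N$ (where $X=1$), and each pair in \eqref{eq:JJ}, is strictly larger in both coordinates than some pair \eqref{eq:mix}.
\end{corollary}

\noindent\textbf{Proof:} Average the points \eqref{eq:points} with the weights $\binom{M-1}{k-1}(1-p)^{k-1}p^{M-k}$. We have $\binom{M-1}{k-1}\frac{M}{M-k+1}=\binom M{k-1}$ and $\binom{M-1}{k-1}\frac Mk=\binom Mk$, so the binomial theorem gives \eqref{eq:mix}.

For \eqref{eq:CT}, take $p=(K-1)/(N-1)$. The upload is less than $c/p=N/(K-1)$. The download equals $c\sum_{i=0}^{M-1}p^i$, where $c<K/(K-1)$ and $p<K/N$. For \eqref{eq:JJ}, take $p=K_c/(N-X)$. The upload is less than $c/p=N/K_c$. The download is less than $c/(1-p)=N/(N-X-K_c)$, which is at most $N/(N-K_c-2X+1)$. \hfill$\blacksquare$

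\begin{remark}
For $X=1$, the remaining pair in \eqref{eq:CT} is $(c,cM)=(U_1,D_1)$. So for $M\ge2$ and every $U>N/(N-1)$, the new download cost is strictly below the convex hull of \eqref{eq:CT} and \eqref{eq:JJ} together. Table~\ref{tab:comp} shows the parameters used for illustration in \cite{CT19}. For $X=1$, the gain at the points \eqref{eq:JJ} tends to zero as $M\to\infty$. For $X\ge2$ it does not, as the last step of the preceding proof shows. Moreover, \eqref{eq:JJ} requires $N>2X$, while Theorem~\ref{thm:ach} holds for all $N>X$.
\end{remark}

\begin{table}[t]
\centering
\caption{Download cost for $N=12$, $M=6$ and $X=1$.}\label{tab:comp}
\begin{tabular}{l|cccc}
Upload cost $U$ & $4/3$ & $2$ & $3$ & $6$\\\hline
Chang--Tandon \eqref{eq:CT} & 4.43 & 2.69 & 2.13 & 2.00\\
Jia--Jafar \eqref{eq:JJ} & 6.00 & 2.40 & 1.71 & 1.33\\
Theorem~\ref{thm:ach} & 3.19 & 1.82 & 1.39 & 1.13
\end{tabular}
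\end{table}

\begin{remark}
The tradeoff is symmetric in $U$ and $D$. At $k=M$ the download is $N/(N-X)$, which is the optimal cost without any privacy constraint \cite{CT18}. In contrast, privately retrieving one of $M$ independent messages from secure storage with $X=1$ costs at least $c\sum_{i=0}^{M-1}(N-1)^{-i}$, whatever the storage size \cite[Thm.~1]{JSJ}. That bound assumes that the storage is independent of the index and the queries, which is the assumption our scheme avoids.
\end{remark}

\begin{remark}
The scheme splits $A$ into at most $(N-X)2^{M-1}$ blocks, compared with $(K-1)N^M$ in \cite{CT19}. The scheme of \cite{JJ} has the advantage that its number of blocks does not depend on $M$.
\end{remark}

\begin{remark}
Some restriction is needed in Theorem~\ref{thm:conv}. Let $d_2=d_3$ be fixed and let $d_1\to\infty$. The user can upload ramp shares of $A$, download them again together with the whole library, and multiply locally. The costs tend to $(c,c)$, although nothing has been outsourced. The definition of linear achievability excludes this. By Proposition~\ref{pro:auto}, the bound of Theorem~\ref{thm:conv} also holds in the limit for \emph{arbitrary} decoders in two cases, both with fixed answer lengths: answers linear in the library with $d_1d_3^2/d_2\to0$, and answers of the form $\sum_mG_{n,m}B_m$ with $d_1/d_2\to0$.
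\end{remark}

\subsection{Illustrative Example: $(N=4,\ M=3,\ X=1,\ k=2)$}
Suppose that $\theta=1$. The user splits $A$ into six row blocks $A_1,\dots,A_6$ and draws independent uniform blocks $R_1,R_2,R_3$. It forms
\begin{align*}
P_1(x)&=R_1,\\
P_2(x)&=R_2+A_1x+A_2x^2+A_3x^3,\\
P_3(x)&=R_3+A_4x+A_5x^2+A_6x^3.
\end{align*}
For a general $\theta$, it is $P_\theta$ that carries no data. Server $n$ receives the values of the three polynomials at its point $x_n$. These are independent and uniform, so they reveal neither $A$ nor which polynomial is empty. The server returns the values at $x_n$ of
\begin{align*}
P_2B_1+P_1B_2,\qquad P_3B_1+P_1B_3,\qquad P_3B_2+P_2B_3.
\end{align*}
From the four servers, the user interpolates the first two polynomials. The unwanted products $P_1B_2$ and $P_1B_3$ affect only the constant terms. The other coefficients are $A_1B_1,\dots,A_6B_1$, as desired. The third answer is needed only when $\theta\neq1$.

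Twelve blocks travel in each direction, so $(U,D)=(2,2)$. At the same upload cost, \eqref{eq:CT} gives $D=111/32\approx3.47$ and \eqref{eq:JJ} gives $D=4$.

\section{Proof of Theorem \ref{thm:ach}}
Fix $k\in[M]$ and distinct points $x_1,\dots,x_N\in\F$. Let $L=N-X$. Below, $I$ ranges over the subsets of $[M]$ of size $k-1$, and $J$ over those of size $k$.

\noindent\textbf{Phase 1} \textit{(Secure and Private Upload):} The user splits $A$ into $L\binom{M-1}{k-1}$ equal row blocks $A_{I,i}$, indexed by the sets $I$ with $\theta\notin I$ and by $i\in[L]$. For the sets $I$ with $\theta\in I$, it puts $A_{I,i}=0$. For every $I$, it draws independent uniform blocks $R_{I,0},\dots,R_{I,X-1}$ and forms
\begin{align}
P_I(x)=\sum_{i=0}^{X-1}R_{I,i}x^i+\sum_{i=1}^{L}A_{I,i}x^{X+i-1}.
\end{align}
Server $n$ receives $S_n=(P_I(x_n))_I$.

For any $X$ servers, the random blocks enter their shares through an invertible $X\times X$ Vandermonde matrix. Hence $S_\cX$ is uniformly distributed for every value of $A$ and $\theta$. This proves both security and privacy.

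\noindent\textbf{Phase 2} \textit{(Download):} For every $J$, server $n$ returns the value at $x_n$ of
\begin{align}
F_J(x)=\sum_{m\in J}P_{J\setminus\{m\}}(x)B_m.
\end{align}
This polynomial has degree at most $N-1$, so the user can interpolate it. Let $\theta\in J$. For $m\in J$ with $m\ne\theta$, the set $J\setminus\{m\}$ contains $\theta$, so $P_{J\setminus\{m\}}$ has degree less than $X$. Therefore the coefficient of $x^{X+i-1}$ in $F_J$ equals $A_{J\setminus\{\theta\},i}B_\theta$ for each $i\in[L]$. As $J$ ranges over the sets containing $\theta$, the user obtains every block of $AB_\theta$. The decoding map is linear and is determined by $\theta$, so $\kappa=0$. The costs are
\begin{align*}
U=\frac{N\binom M{k-1}}{L\binom{M-1}{k-1}}=\frac NL\cdot\frac M{M-k+1},\qquad
D=\frac{N\binom Mk}{L\binom{M-1}{k-1}}=\frac NL\cdot\frac Mk.
\end{align*}
As in \cite[Lemma~1]{CT19}, we may apply different values of $k$ to disjoint sets of rows of $A$, with independent randomness. This gives all rational convex combinations, and the others follow by taking limits. \hfill$\blacksquare$

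\begin{remark}
In the notation of \cite{CT19}, the encoder does not take $\theta$ as an input, and the decoder sees only the queries and the answers. The scheme can be put in exactly this form. Identify $[M]$ with $\mathbb Z_M$, and encode $A$ for a secret uniform index $\tau$ in place of $\theta$. Send server $n$ the query $(\theta-\tau,\tau_n)$, where $\tau_1,\dots,\tau_N\in\mathbb Z_M$ are uniform subject to having sum $\tau$. The servers use $B_{m+\theta-\tau}$ in place of $B_m$. The view of any $X$ servers is still uniform for every $(A,\theta)$, and the queries together determine $\tau$. Each query costs only $2\log_qM$ symbols.
\end{remark}

\section{Proof of Theorem \ref{thm:conv}}
Fix a set $\cX$ of $X$ servers, and renumber the other servers as $1,\dots,L$, where $L=N-X$. Let
\begin{align*}
\bar U=\frac{\sum_{n=1}^LH(S_n)}{d_1d_2},\qquad \bar D=\frac{\sum_{n=1}^L\mathbb E[\ell_n]}{d_1d_3},\qquad \epsilon=N^M\kappa,\qquad \delta=(MN+1)\epsilon.
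\end{align*}
We will prove that, whenever $a+b=M$,
\begin{align}
\binom{a+1}2\bar U+\binom{b+1}2\bar D\ge\binom{M+1}2-M^2\delta.\label{eq:goal}
\end{align}
The proof considers the demands $\theta=1,\dots,M$ in turn, and maintains a chain of subspaces of each server's answer space. If the decoder for the current demand has a large intersection with the chains, it forces upload. If the intersection is small, it forces download.

\noindent\textbf{Step 1} \textit{(Chains of Subspaces):} We write $\langle\cdot,\cdot\rangle$ for the standard bilinear form, so that $\langle\omega,C\rangle=\mathrm{tr}(\omega^TC)$ for matrices. For $0\le j\le M$, let $\cB_j$ be the set of libraries with $B_1=\dots=B_j=0$. For a subspace $E\subseteq\F^{\ell_n}$, define the table
\begin{align*}
Y_n^j(E)=\big(\langle w,Z_n(B)\rangle\big)_{w\in E,\ B\in\cB_j}.
\end{align*}
It lists the answers to all libraries in $\cB_j$, so it is a function of $S_n$ and $E$ alone. We regard $E$ as part of the table.

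For each stage $j=0,\dots,M$ and each $n\in[L]$, we construct a random chain $\cE_n^j$ of subspaces
\begin{align}
0=E^j_{n,0}\subseteq E^j_{n,1}\subseteq\dots\subseteq E^j_{n,M}\subseteq\F^{\ell_n},\qquad E^j_{n,r}=\F^{\ell_n}\ \text{ for }r>j,\label{eq:chain}
\end{align}
jointly distributed with $S_n$. Only the joint law of $(S_n,\cE_n^j)$ for each separate $n$ is carried to the next stage. At stage $0$, the chain is determined by \eqref{eq:chain}.

To pass from stage $j-1$ to stage $j$, draw $(A,S_1,\dots,S_N,\Lambda)$ according to the scheme with $\theta=j$. Then, independently for each $n\in[L]$, draw $\cE^{j-1}_n$ from its conditional law given $S_n$. By privacy, the law of $S_n$ does not depend on $\theta$. Hence each pair $(S_n,\cE_n^{j-1})$ has the same law as at stage $j-1$. Put
\begin{align*}
\sigma=(\Lambda,\cE_1^{j-1},\dots,\cE_L^{j-1}),\qquad E_r=\bigoplus_{n=1}^LE_{n,r}^{j-1}.
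\end{align*}
Let $\Lambda^*\omega=(\Lambda_1^T\omega,\dots,\Lambda_L^T\omega)$ for $\omega\in\F^{d_1\times d_3}$, where $\Lambda_n^T$ is the adjoint of $\Lambda_n$. Write $Z(B)=(Z_1(B),\dots,Z_L(B))$. By \eqref{eq:dec}, for every $\omega$ and $B$,
\begin{align}
\langle\Lambda^*\omega,Z(B)\rangle=\langle\omega,AB_j\rangle-\sum_{i\in\cX}\langle\omega,\Lambda_iZ_i(B)\rangle.\label{eq:adj}
\end{align}
The last sum is determined by $\omega$, $B$, $\Lambda$ and $S_\cX$. Define
\begin{align*}
\Omega_r&=\{\omega:\Lambda^*\omega\in E_r\},&&0\le r\le M,\\
W_r&=E_{r-1}+\Lambda^*\Omega_r,&&1\le r\le M.
\end{align*}
The new chains are given by $E^j_{n,0}=0$ and
\begin{align}
E^j_{n,r}=\{w_n:\ (w_1,\dots,w_n,0,\dots,0)\in W_r\text{ for some }w_1,\dots,w_{n-1}\}.\label{eq:new}
\end{align}
Since $E_{r-1}\subseteq W_r\subseteq E_r$, we have
\begin{align}
E^{j-1}_{n,r-1}\subseteq E^j_{n,r}\subseteq E^{j-1}_{n,r}.\label{eq:inter}
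\end{align}
These inclusions imply \eqref{eq:chain} at stage $j$.

The new chains are functions of $\sigma$, and the chains of stage $0$ are functions of $\Lambda$. By induction, $H(\sigma)\le(1+N+\dots+N^{j-1})\kappa d_1d_2$ at stage $j$. Thus at every stage
\begin{align}
H(\sigma)\le\epsilon d_1d_2.\label{eq:sigma}
\end{align}
We will track the quantities
\begin{align*}
g_r^j=\frac{\sum_{n=1}^L\mathbb E[\dim E^j_{n,r}]}{d_1d_3},\qquad
h_r^j=\frac{\sum_{n=1}^LH(Y_n^j(E^j_{n,r}))}{d_1d_2},\qquad
\lambda_r^j=\frac{\mathbb E[\dim\Omega_r]}{d_1d_3},
\end{align*}
where $\Omega_r$ is the space used in passing to stage $j$. Note that $0\le\lambda^j_r\le1$. Also $\lambda_r^j=1$ for $r\ge j$, since $E_r$ is then the whole space.

\noindent\textbf{Step 2} \textit{(Effect of One Demand):} The next two lemmas describe how the dimensions and the entropies change.

\begin{lemma}\label{lem:dim}
For $j,r\in[M]$, we have $g_r^j=g_{r-1}^{j-1}+\lambda_r^j-\lambda_{r-1}^j$.
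\end{lemma}

\noindent\textbf{Proof:} The spaces \eqref{eq:new} are the successive quotients of the filtration of $W_r$ by the position of the last nonzero block. Hence $\sum_n\dim E^j_{n,r}=\dim W_r$. The map $\Omega_r\to W_r/E_{r-1}$ induced by $\Lambda^*$ is onto and has kernel $\Omega_{r-1}$. So $\dim W_r=\dim E_{r-1}+\dim\Omega_r-\dim\Omega_{r-1}$, and we take expectations. \hfill$\blacksquare$

\begin{lemma}\label{lem:ent}
For $j\in[M]$ and $0\le t\le M$,
\begin{align}
\sum_{r=1}^th_r^j\le\sum_{r=1}^th_r^{j-1}-\lambda_t^j+\delta.\label{eq:ent}
\end{align}
In particular, $\lambda_0^j\le\delta$.
\end{lemma}

\noindent\textbf{Proof:} Abbreviate
\begin{align*}
Y_{n,r}=Y_n^{j-1}(E^{j-1}_{n,r}),\qquad Y_r=(Y_{1,r},\dots,Y_{L,r}),\qquad Y'_{n,r}=Y_n^j(E^j_{n,r}).
\end{align*}
Given $\sigma$, the tuple $Y_0$ is constant and $Y_{r-1}$ is a function of $Y_r$. For $r\geq1$, let
\begin{align*}
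C_{n,r}=(S_\cX,Y_{r-1},Y_{1,r},\dots,Y_{n-1,r}).
\end{align*}
We claim that, given $\sigma$, the table $Y'_{n,r}$ is a function of $Y_{n,r}$ and is also a function of $C_{n,r}$. The first statement follows from \eqref{eq:inter} and $\cB_j\subseteq\cB_{j-1}$.

For the second, take $w_n\in E^j_{n,r}$. Using only $\sigma$ and $w_n$, choose $w_1,\dots,w_{n-1}$, $v\in E_{r-1}$ and $\omega\in\Omega_r$ such that
\begin{align*}
(w_1,\dots,w_n,0,\dots,0)=v+\Lambda^*\omega.
\end{align*}
For $B\in\cB_j$ we have $AB_j=0$, so \eqref{eq:adj} gives
\begin{align*}
\langle w_n,Z_n(B)\rangle=\langle v,Z(B)\rangle-\sum_{i\in\cX}\langle\omega,\Lambda_iZ_i(B)\rangle-\sum_{i=1}^{n-1}\langle w_i,Z_i(B)\rangle.
\end{align*}
The first term can be read from $Y_{r-1}$, and the second is determined by $S_\cX$ and $\sigma$. The third can be read from $Y_{1,r},\dots,Y_{n-1,r}$, because $W_r\subseteq E_r$ implies $w_i\in E^{j-1}_{i,r}$. This proves the claim.

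It follows that
\begin{align*}
H(Y'_{n,r})&\le H(\sigma)+H(Y'_{n,r}\mid\sigma)\\
&\stackrel{(a)}{\le}H(\sigma)+I(Y_{n,r};C_{n,r}\mid\sigma)\\
&\le H(\sigma)+H(Y_{n,r})-H(Y_{n,r}\mid C_{n,r},\sigma),
\end{align*}
where $(a)$ is the claim. We sum over $n\in[L]$ and $r\in[t]$. By the chain rule,
\begin{align*}
\sum_{r=1}^t\sum_{n=1}^LH(Y_{n,r}\mid C_{n,r},\sigma)=\sum_{r=1}^tH(Y_r\mid Y_{r-1},S_\cX,\sigma)=H(Y_t\mid S_\cX,\sigma).
\end{align*}
Together with \eqref{eq:sigma}, this gives
\begin{align}
\sum_{r=1}^th_r^j\le\sum_{r=1}^th_r^{j-1}+tL\epsilon-\frac{H(Y_t\mid S_\cX,\sigma)}{d_1d_2}.\label{eq:half}
\end{align}

It remains to bound the last entropy from below. By \eqref{eq:adj}, the triple $(Y_t,S_\cX,\sigma)$ determines $\langle\omega,AB_j\rangle$ for all $\omega\in\Omega_t$ and all $B\in\cB_{j-1}$. The matrix $B_j$ is unrestricted in $\cB_{j-1}$, so the triple determines $\omega^TA$ for all $\omega\in\Omega_t$. Let $\Gamma\subseteq\F^{d_1}$ be the span of the columns of all matrices in $\Omega_t$. Then $\dim\Omega_t\le d_3\dim\Gamma$, and the triple determines $\gamma^TA$ for all $\gamma\in\Gamma$. This leaves at most $q^{(d_1-\dim\Gamma)d_2}$ possible values of $A$, so
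\begin{align*}
H(A\mid Y_t,S_\cX,\sigma)\le(1-\lambda_t^j)d_1d_2.
\end{align*}
On the other hand, \eqref{eq:sec} and \eqref{eq:sigma} give
\begin{align*}
H(A\mid S_\cX,\sigma)\ge H(A\mid S_\cX)-H(\sigma)\ge(1-\epsilon)d_1d_2.
\end{align*}
Hence $H(Y_t\mid S_\cX,\sigma)\ge I(A;Y_t\mid S_\cX,\sigma)\ge(\lambda_t^j-\epsilon)d_1d_2$. Substituting this into \eqref{eq:half} and using $(tL+1)\epsilon\le\delta$ proves \eqref{eq:ent}. \hfill$\blacksquare$

\noindent\textbf{Step 3} \textit{(Summing over the Demands):} The tables of stage $0$ are functions of the messages, so $h_r^0\le\bar U$. Summing \eqref{eq:ent} over $j$ and using $h_r^M\ge0$, we obtain
\begin{align}
t\,\bar U\ge\sum_{j=1}^M(\lambda_t^j-\delta),\qquad t\in[M].\label{eq:U}
\end{align}
For the download, fix $s\in[M]$ and let $\Phi^j=\sum_{r=j-s+1}^jg_r^j$, with $g_r^j=0$ for $r\le0$. Write $x^+=\max(x,0)$. Lemma~\ref{lem:dim} and $\lambda_j^j=1$ give
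\begin{align*}
\Phi^j=\Phi^{j-1}+1-\lambda^j_{(j-s)^+}.
\end{align*}
Since $\Phi^0=0$ and $\Phi^M\le s\bar D$,
\begin{align}
s\,\bar D\ge\sum_{j=1}^M\big(1-\lambda^j_{(j-s)^+}\big),\qquad s\in[M].\label{eq:D}
\end{align}
We add \eqref{eq:U} for $t=1,\dots,a$ and \eqref{eq:D} for $s=1,\dots,b$. For each $j$,
\begin{align*}
\sum_{t=1}^a\lambda_t^j\ge\sum_{r=1}^{j-1}\lambda_r^j+a-(j-1),\qquad
\sum_{s=1}^b\lambda^j_{(j-s)^+}\le\sum_{r=1}^{j-1}\lambda_r^j+b\delta.
\end{align*}
The first inequality uses $\lambda_r^j=1$ for $r\ge j$ when $a\ge j-1$, and $\lambda_r^j\le1$ when $a<j-1$. The second uses $\lambda_r^j\geq0$ and $\lambda_0^j\le\delta$. The unknown sums cancel, and we are left with
\begin{align*}
\binom{a+1}2\bar U+\binom{b+1}2\bar D\ge\sum_{j=1}^M\big(a+b-j+1-(a+b)\delta\big)=\binom{M+1}2-M^2\delta.
\end{align*}
This is \eqref{eq:goal}. Averaging over all sets $\cX$ replaces $(\bar U,\bar D)$ by $(U/c,D/c)$. Since $M^2\delta\le2M^3N^{M+1}\kappa$, we obtain \eqref{eq:conv}.

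\noindent\textbf{Step 4} \textit{(Matching the Scheme):} A linearly achievable pair satisfies \eqref{eq:conv} with $\kappa=0$. The cases $b=0$ and $b=M$ read $U\ge c=U_1$ and $D\ge c=D_M$. For $1\le b\le M-1$, we have
\begin{align*}
(U_b,D_b)=\Big(\frac{cM}{a+1},\frac{cM}{b}\Big),\qquad (U_{b+1},D_{b+1})=\Big(\frac{cM}{a},\frac{cM}{b+1}\Big).
\end{align*}
At both points, the left side of \eqref{eq:conv} equals $cM(a+b+1)/2=c\binom{M+1}2$. So the $b$th inequality says that the pair lies on or above the line through these two points. Thus every linearly achievable pair lies on or above the polygon with vertices \eqref{eq:points}, extended horizontally for $U\ge cM$. Theorem~\ref{thm:ach} achieves all such pairs. \hfill$\blacksquare$

\section{Conclusions}
Hiding the desired index in the placement of the secret shares gives an upload--download tradeoff with $M$ corner points that improves on the schemes of \cite{CT19} and \cite{JJ}. We showed that this tradeoff is optimal for all $N$, $M$ and $X<N$ among zero-error schemes with a linear decoding map of negligible entropy. We do not know whether nonlinear answers combined with nonlinear decoding can do better when $d_1$ is small compared to $d_2$ and $d_3$. Two other questions remain open: the tradeoff when privacy must hold against larger coalitions than security, and the number of row blocks needed to approach the optimum.

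\end{document}
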